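# An Iterative Algorithm for Infinitely Many Hierarchical Problems under a Linear Error Bound, with a Sharp Recurrence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common solution of countably many hierarchical problems over the fixed point set of a nonexpansive mapping $T$ with a linear error bound. The iteration of Yao, Cho and Yang can miss all such solutions. We average $T$ and admit any pointwise bounded sequence of nonexpansive upper-level mappings with a common solution. The parameters need only satisfy $\alpha_n^2\ll\beta_n\ll\alpha_n$ and $\sum\beta_n=\infty$. The iterates converge strongly if mappings that determine the solution set recur on *thick* sets of steps. Thickness is measured on a logarithmic time scale. It is necessary and sufficient for a set of steps to guarantee convergence over the whole class of problems.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $T:C\to C$ is nonexpansive with $F=\operatorname{Fix}(T)\ne\emptyset$. A second nonexpansive mapping $S:C\to C$ defines a hierarchical problem, whose solution set is

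$$\operatorname{Sol}(S)=\{x\in F:\ \langle Sx-x,u-x\rangle\le0\ \ \forall u\in F\}.\tag{1.1}$$

Moudafi and Maingé [1] approached this problem through an implicit net, and Moudafi [2] gave a weakly convergent explicit method. Strong convergence was obtained by Maingé and Moudafi [3], who added a contraction $Q$ (see also [4]):

$$x_{n+1}=\beta_nQx_n+(1-\beta_n)\big(\alpha_nSx_n+(1-\alpha_n)Tx_n\big).\tag{1.2}$$

Yao, Cho and Yang [5] asked for a point of

$$\Omega=\bigcap_n\operatorname{Sol}(S_n),\tag{1.3}$$

where $S_n=W_n$ are the $W$-mappings of an infinite family. They proposed the iteration

$$x_{n+1}=\alpha_nW_nx_n+(1-\alpha_n)T\big(\beta_nQx_n+(1-\beta_n)x_n\big).\tag{1.4}$$

Their main result [5, Theorem 3.3] assumes that $\Omega\neq\emptyset$, that

$$\alpha_n,\beta_n\in(0,1),\qquad\frac{\beta_n}{\alpha_n}\to0,\qquad\frac{\alpha_n^2}{\beta_n}\to0,\qquad\sum_n\beta_n=\infty,\tag{1.5}$$

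and that, for some $c_0>0$,

$$\|x-Tx\|\ge c_0\operatorname{dist}(x,F),\quad\forall x\in C.\tag{1.6}$$

It also assumes that $\{x_n\}$ is bounded and that $\alpha_n$, $\beta_n$ and $W_n$ vary slowly. The proof identifies $\Omega$ with $\operatorname{Sol}(W)$, where $W=\lim W_n$. These sets can differ, and (1.4) can then miss $\Omega$ (Remark 3.5).

Later papers treat further triple hierarchical problems [6, 7] and obtain rates [8–10], with a single inequality at each level. Methods for several operators are known in neighbouring settings. Bauschke [11] finds common fixed points by cyclic use of the mappings. Censor, Gibali, Reich and Sabach [12] solve finitely many variational inequalities by projecting onto the feasible sets. The incremental methods of [13, 14] use random or cyclic samples and solve the inequality of the mean operator. We know of no result that determines how often a mapping must be used in order to solve (1.3).

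We answer this question under (1.5) and (1.6), with $T$ replaced by an average of $T$ and the identity. This replacement is unnecessary if $T$ is already averaged, but it cannot be omitted in general (Remark 3.6).

1. Let $\{S_n\}$ be any pointwise bounded sequence of nonexpansive mappings with $\Omega\ne\emptyset$. The iterates converge strongly if $\Omega$ is determined by the limits of $\{S_n\}$ along thick sets of steps (Theorem 3.3). We assume neither boundedness of the iterates, nor slow variation, nor convergence of $\{S_n\}$.
2. For every choice of parameters satisfying (1.5) and every set that is not thick, convergence fails for some problem in an infinite-dimensional space (Theorem 3.4).
3. An explicit order of use solves (1.3) for every countable family with $\Omega\ne\emptyset$ (Corollary 3.8).

For $\alpha_n\sim n^{-a}$ and $\beta_n\sim n^{-b}$, the critical window has length $n^a\log n$. The logarithm comes from Lemma 2.4, and Lemma 2.5 shows that it is attained.

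Some of the techniques are borrowed. The one-step estimate (3.4) is of the kind used in [13, 14]. Exploiting its dissipation terms in place of asymptotic regularity follows Maingé [15]. Testing such an estimate at other iterates is a device from last-iterate analysis [16]. Lemma 2.5 uses a lacunary curve of the classical Weierstrass type.

## 2. Preliminaries

Let $S:C\to C$ be nonexpansive and put $A=\mathrm{Id}-S$. Expanding $\|Sx-Sy\|^2\le\|x-y\|^2$ gives

$$\langle Ax-Ay,x-y\rangle\ge\tfrac12\|Ax-Ay\|^2.\tag{2.1}$$

Minty's lemma states that

$$\operatorname{Sol}(S)=\{x\in F:\ \langle Au,x-u\rangle\le0\ \ \forall u\in F\}.\tag{2.2}$$

In particular, this set is closed and convex.

The $W$-mappings of nonexpansive $T_i:C\to C$ and weights $\xi_i\in[0,1]$ are $W_n=W_{n,1}$, where

$$W_{n,n+1}=\mathrm{Id},\qquad W_{n,k}=\xi_kT_kW_{n,k+1}+(1-\xi_k)\mathrm{Id}.$$

We put $W_0=W_1$.

Call $U:C\to C$ *admissible* if, for some $\kappa\in(0,1]$,

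$$\|Ux-u\|^2\le\|x-u\|^2-\kappa\operatorname{dist}(x,F)^2,\quad\forall x\in C,\ u\in F.\tag{2.3}$$

Under (1.6), $U=(1-\lambda)\mathrm{Id}+\lambda T$ is admissible for $0<\lambda<1$, because

$$\|Ux-u\|^2\le\|x-u\|^2-\lambda(1-\lambda)\|x-Tx\|^2.$$

For the same reason, an averaged $T$ satisfying (1.6) is itself admissible.

From now on the parameters satisfy (1.5). Thus $\alpha_n\to0$ and $\tau_n:=\sum_{k<n}\alpha_k\to\infty$. For a finite set $I\subset\mathbb N=\{0,1,\dots\}$, write $\alpha(I)=\sum_{k\in I}\alpha_k$, and likewise for other sequences. Put

$$B(n,L)=\{k:|\tau_k-\tau_n|<L\},\qquad L_n=\sup\{L>0:\ \beta(B(n,L))\le e^{-L}\}.$$

Define $\bar B(n,L)$ by the non-strict inequality. Note that $0<L_n<\infty$ and $\alpha(B(n,L))\le2L+1$.

Let $J_m$ be the shortest interval of integers that starts at $m$ and has $\beta(J_m)\ge1$. Then $\beta(J_m)<2$. The quantity

$$\operatorname{dens}(Z)=\limsup_{m\to\infty}\beta(Z\cap J_m)$$

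is finitely subadditive in $Z\subset\mathbb N$. We call $Z$ *negligible* if $\operatorname{dens}(Z)=0$.

**Definition 2.1.** A set $E\subset\mathbb N$ is *thick* if, for all $\varepsilon\in(0,1/4]$ and $N\ge1$, the set

$$Z(\varepsilon,N)=\big\{n:\ \alpha\big(E\cap B(n,\varepsilon L_n)\big)\le N\beta\big(B(n,\varepsilon L_n)\big)\big\}$$

is negligible. A nonexpansive $R:C\to C$ is a *thick limit* of $\{S_n\}$ if there is a thick set $E$ such that $S_nu\to Ru$ for each $u\in F$ as $n\to\infty$ in $E$.

For example, $R$ is a thick limit if $S_n=R$ on a thick set. Corollary 3.9 restates thickness as a counting condition for power parameters.

**Lemma 2.2.** *The following hold:*

1. $\beta(B(n,L_n))\le e^{-L_n}\le\beta(\bar B(n,L_n))\le3$;
2. $|L_n-L_k|\le|\tau_n-\tau_k|$;
3. $L_n\to\infty$ *and* $\min B(n,L_n)\to\infty$.

*Proof.* For (1), let $L$ tend to $L_n$ from each side, and note that $\bar B(n,L_n)$ has at most two more elements than $B(n,L_n)$.

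Part (2) follows from $B(k,L_n-|\tau_n-\tau_k|)\subset B(n,L_n)$ and symmetry.

For fixed $L$ we have $\beta(B(n,L))\to0$, since $\beta_k/\alpha_k\to0$. Hence $L_n\to\infty$. Every $k\in B(n,L_n)$ has $\beta_k\le e^{-L_n}$, which gives the last assertion. □

By part (3) and (1.5), $\mathbb N$ is thick. The next lemma is a variant of the standard recursion lemma in [17].

**Lemma 2.3.** *Suppose that $a_n\ge0$, $c\in(0,1]$ and $a_{n+1}\le(1-c\beta_n)a_n+\beta_ns_n$ for large $n$. If $\{s_n\}$ is bounded above and $\{n:s_n>\zeta\}$ is negligible for every $\zeta>0$, then $a_n\to0$.*

*Proof.* The sums $\eta_m=\sum_{n\in J_m}\beta_ns_n^+$ tend to zero. For large $m$ and $m'=1+\max J_m$, we have $a_{m'}\le e^{-c}a_m+\eta_m$, and $a_n\le a_m+\eta_m$ for $n\in J_m$. Iterating $m\mapsto m'$ proves the claim. □

**Lemma 2.4.** *Let $z:[0,\ell]\to H$ be continuous and piecewise affine. Let $g:[0,\ell]\to H$ and $h:[0,\ell]\to[0,\infty)$ be step functions. Suppose that $\|z'\|,\|g\|\le K$, that $\int_0^\ell h\le K^2\ell^2/\Lambda$ with $\Lambda>1$, and that*

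$$\langle z'(t)+g(t),z(t)-z(s)\rangle\le h(t),\qquad\langle g(t),z(t)-z(s)\rangle\le h(t)\tag{2.4}$$

*for almost all $t$ and all $s$. Then $\|z(t)-z(s)\|\le34K\ell/\log\Lambda$ for all $s,t$.*

*Proof.* Passing to $z(\ell t)/(K\ell)$, $g(\ell t)/K$ and $h(\ell t)/(K^2\ell)$, we may assume that $K=\ell=1$. Extend $z$ to $\mathbb R$ by its endpoint values, and extend $v=z'$, $g$ and $h$ by zero. Then (2.4) still holds. For $\lambda>0$, put

$$v^\pm(t)=\lambda\int_0^\infty e^{-\lambda r}v(t\pm r)\,dr=\pm\lambda^2\int_0^\infty e^{-\lambda r}\big(z(t\pm r)-z(t)\big)\,dr.$$

Take $s=t-r$ in the first inequality of (2.4) and $s=t+r$ in the second. Integrating against $\lambda^2e^{-\lambda r}dr$ and adding gives

$$\langle v,v^-\rangle\le\langle g,v^+-v^-\rangle+2\lambda h.$$

These functions take values in a finite-dimensional subspace. For the unitary Fourier transform, $\widehat{v^\pm}(\xi)=\lambda(\lambda\mp i\xi)^{-1}\hat v(\xi)$. Integration in $t$ and Plancherel's theorem yield

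$$\int\frac{\lambda^2}{\lambda^2+\xi^2}\|\hat v\|^2d\xi\le\int\frac{2\lambda|\xi|}{\lambda^2+\xi^2}\|\hat g\|\|\hat v\|\,d\xi+\frac{2\lambda}{\Lambda}.\tag{2.5}$$

Multiply (2.5) by $\lambda^{-1}\log(\Lambda/\lambda)$ and integrate over $0<\lambda<\Lambda$. With $\phi(\xi)=\log^+(\Lambda/|\xi|)$, the resulting kernels satisfy

$$\int_0^\Lambda\frac{\lambda\log(\Lambda/\lambda)}{\lambda^2+\xi^2}\,d\lambda\ge\frac{\phi(\xi)^2}{4},\qquad\int_0^\Lambda\frac{2|\xi|\log(\Lambda/\lambda)}{\lambda^2+\xi^2}\,d\lambda\le\pi\phi(\xi)+2.$$

For the first bound, keep only $\lambda\ge|\xi|$. For the second, use $\log(\Lambda/\lambda)\le\phi(\xi)+\log^+(|\xi|/\lambda)$.

The number $X=\|\phi\hat v\|_{L^2}$ is finite because $\hat v$ is bounded. Since $\|v\|_{L^2},\|g\|_{L^2}\le1$, we obtain $X^2/4\le\pi X+4$. Hence $X\le14$.

Let $f$ be the indicator of $[s,t]\subset[0,1]$. Then $\|f\|_{L^2}\le1$ and $|\hat f(\xi)|\le1/|\xi|$. Splitting the integral at $|\xi|=\sqrt\Lambda$ gives

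$$\|z(t)-z(s)\|\le\int\|\hat v\|\,|\hat f|\,d\xi\le\frac{2X}{\log\Lambda}+\sqrt2\,\Lambda^{-1/4}\le\frac{34}{\log\Lambda}.\qquad\square$$

For a cone $F$, write $F^\circ=\{p:\langle p,x\rangle\le0\ \forall x\in F\}$.

**Lemma 2.5.** *Let $m_1,m_2,\dots$ be positive integers. There are a separable Hilbert space, an orthonormal sequence $f_0,f_1,\dots$, a closed convex cone $F$ and curves of unit vectors $w_r:[0,1]\to F$, $r\ge1$, with the following properties. Here $K$ is an absolute constant.*

1. *The curve $w_r$ is $K$-Lipschitz and orthogonal to $f_j$ for $j\notin\{0,r,r+1\}$. Moreover, $w_r(0)=f_r$, $w_r(1)=f_{r+1}$ and $\langle w_r(1/2),f_0\rangle\ge1/3$.*
2. *For $x\in F$, the numbers $\langle x,f_j\rangle$ are nonnegative, and they all vanish only if $x=0$.*
3. *If $0\le t-\theta\le t\le1$ and $V=w_r(t)-w_r(t-\theta)$, there is a vector $P$ with*

$$P\in F^\circ,\quad P-V\in F^\circ,\quad\|P\|\le Km_r\theta,\quad-\langle P,w_r(t)\rangle\le K\theta(\theta+2^{-m_r}).$$

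*Proof.* Take the orthogonal sum of $\ell^2$, with basis $\{f_j\}$, and the real Hilbert spaces $H_r=\mathbb C^{m_r}$. Fix $r$, and write $m=m_r$ and $\delta(t)=\operatorname{dist}(t,\mathbb Z)$. Define curves in $H_r$ by

$$\omega(t)=m^{-1/2}\big(2^{-j}(e^{2\pi i2^jt}-1)\big)_{0\le j<m},\qquad\psi(t)=m^{1/2}\big(e^{2\pi i2^jt}\big)_{0\le j<m},$$

and put $\chi(t)=\sum_{j<m}2^{-j}(1-\cos2\pi2^jt)\in[0,4]$. Then $\|\omega'\|=2\pi$, $\|\psi\|=m$, and

$$\|\omega(s)-\omega(t)\|\le2\pi\delta(s-t),\qquad\langle\psi(t),\omega(s)\rangle=\chi(t)-\chi(t-s).$$

If $\delta(t)\ge2^{-m}$, some $j<m$ has $1/4\le2^j\delta(t)\le1/2$. The corresponding term of $\chi(t)$ is at least $\delta(t)$. Therefore

$$\chi(t)\ge\delta(t)-2^{-m},\quad\forall t.\tag{2.6}$$

Set

$$\Gamma_r(t)=\sin^2(\pi t)f_0+\cos^2(\pi t/2)f_r+\sin^2(\pi t/2)f_{r+1}+\omega(t),\qquad w_r=\Gamma_r/\|\Gamma_r\|.$$

Let $F$ be the closed convex cone generated by all these curves. Put $\varphi=f_r+f_{r+1}$, so that $\langle\varphi,\Gamma_r\rangle=1$. Let $\Pi$ be the projection onto $\operatorname{span}\{f_0,f_r,f_{r+1}\}$.

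We have $1/2\le\|\Gamma_r\|\le K$ and $\|\Gamma_r(1/2)\|\le3$. Both $\|\Pi\Gamma_r'(t)\|$ and $|\langle\Gamma_r(t),\Gamma_r'(t)\rangle|$ are at most $K\delta(t)$. Hence

$$\|w_r'(t)\|\le K,\qquad\|\Pi w_r'(t)\|\le K\delta(t),\tag{2.7}$$

and (1) follows. The inequalities $\langle x,f_j\rangle\ge0$ and $\|P_{H_r}x\|\le\pi\langle\varphi,x\rangle$ hold for all generators, and hence on $F$. This proves (2).

For (3), put $y_0=-\|\Pi V\|\,(f_0-\sin^2(\pi t)\varphi)$. Note that $y_0\perp\Gamma_r(t)$ and $\langle V,w_r(t)\rangle\ge0$. By (2.7), both $y=y_0$ and $y=y_0-V$ satisfy

$$\langle y,f_0\rangle\le0,\quad\langle y,\Gamma_r(t)\rangle\le0,\quad\|y\|\le K\theta,\quad\|\Pi y\|\le K\theta(\delta(t)+\theta).$$

For $s,t\in[0,1]$ we have $\delta(t)|s-t|\le\delta(s-t)$, as one sees by separating the cases $|s-t|\le1/2$ and $|s-t|>1/2$. Thus, for an absolute constant $K_1$,

$$\begin{aligned}\langle y,\Gamma_r(s)\rangle&\le\langle y,\Gamma_r(s)-\Gamma_r(t)\rangle\le K_1\theta\big(\delta(s-t)+\theta\big),\\ \langle y,\Gamma_j(s)\rangle&\le K_1\theta\big(\delta(t)+\theta\big)\langle\varphi,\Gamma_j(s)\rangle\qquad(j\ne r).\end{aligned}$$

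By (2.6), the vector $G=\psi(t)-(\chi(t)+2^{-m}+\theta)\varphi$ satisfies

$$\begin{aligned}\langle G,\Gamma_r(s)\rangle&=-\chi(t-s)-2^{-m}-\theta\le-\big(\delta(s-t)+\theta\big),\\ \langle G,\Gamma_j(s)\rangle&\le-\big(\delta(t)+\theta\big)\langle\varphi,\Gamma_j(s)\rangle\qquad(j\ne r).\end{aligned}$$

Consequently $P=y_0+K_1\theta G$ and $P-V$ lie in $F^\circ$. The remaining bounds follow from $\|G\|\le10m$ and $\langle P,\Gamma_r(t)\rangle=-K_1\theta(2^{-m}+\theta)$. □

## 3. Main Results

We state the algorithm, prove its convergence, and then show that thickness cannot be weakened.

**Algorithm 3.1.** Let $U$ be admissible, for instance $U=(\mathrm{Id}+T)/2$ under (1.6). Let $S_n:C\to C$ be nonexpansive, let $Q:C\to C$ be a contraction with constant $\gamma\in[0,1)$, and let the parameters satisfy (1.5). Starting from $x_0\in C$, compute

$$x_{n+1}=\alpha_nS_nx_n+(1-\alpha_n)U\big(\beta_nQx_n+(1-\beta_n)x_n\big).\tag{3.1}$$

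We shall assume that

$$\Omega=\bigcap_n\operatorname{Sol}(S_n)\ne\emptyset,\qquad\sup_n\|S_nx_0\|<\infty.\tag{3.2}$$

The contraction $P_\Omega Q$ then has a unique fixed point $\tilde x$, which is characterized by

$$\tilde x\in\Omega,\qquad\langle Q\tilde x-\tilde x,x-\tilde x\rangle\le0,\quad\forall x\in\Omega.\tag{3.3}$$

**Theorem 3.2.** *Under (3.2), the sequence of Algorithm 3.1 is bounded and $\operatorname{dist}(x_n,F)\to0$. For every thick limit $R$ of $\{S_n\}$, every $u\in F$ and every $\zeta>0$, the set*

$$\{n:\ \langle u-Ru,P_Fx_n-u\rangle>\zeta\}$$

*is negligible.*

*Proof.* Write $\bar x_n=P_Fx_n$, $A_n=\mathrm{Id}-S_n$, $q=Q\tilde x-\tilde x$, and

$$d_n=\|x_n-\bar x_n\|,\quad a_n=\|x_n-\tilde x\|^2,\quad g_n=A_n\bar x_n,\quad y_n=x_n-\beta_n(x_n-Qx_n).$$

We consider only large indices, so that $\alpha_n^2\le\beta_n\le\alpha_n$. The letter $K$ denotes constants that depend only on the data.

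*Step 1: a one-step estimate.* Let $u\in F$ and $\rho=1+\|x_n-\tilde x\|+\|u-\tilde x\|$. We have

$$x_{n+1}=Uy_n+\alpha_n(r_n-g_n),\qquad r_n=(S_nx_n-S_n\bar x_n)+(\bar x_n-Uy_n).$$

By (2.3), both $\|Uy_n-\bar x_n\|$ and $\|r_n\|$ are at most $2d_n+K\beta_n\rho$. By (2.3) and (3.2), both $\|g_n\|$ and $\|Uy_n-u\|$ are at most $K\rho$. Hence

$$\|x_{n+1}-u\|^2\le\|Uy_n-u\|^2-2\alpha_n\langle g_n,\bar x_n-u\rangle+K\alpha_n\rho d_n+K\alpha_n^2\rho^2.$$

Apply (2.3) to the first term, and use $\operatorname{dist}(y_n,F)^2\ge d_n^2/2-K\beta_n^2\rho^2$. Young's inequality for $K\alpha_n\rho d_n$ then gives

$$\begin{aligned}\|x_{n+1}-u\|^2\le{}&\|x_n-u\|^2-2\alpha_n\langle g_n,\bar x_n-u\rangle-2\beta_n\langle x_n-Qx_n,x_n-u\rangle\\&-\tfrac\kappa4d_n^2+K\alpha_n^2\big(1+a_n+\|u-\tilde x\|^2\big).\end{aligned}\tag{3.4}$$

Put $D_n=\langle g_n,\bar x_n-\tilde x\rangle$. Since $\tilde x\in\operatorname{Sol}(S_n)$, inequality (2.1) gives $D_n\ge\frac12\|g_n-A_n\tilde x\|^2$. Also $\langle A_n\tilde x,\tilde x-u\rangle\le0$, and therefore

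$$\langle g_n,\bar x_n-u\rangle\le D_n+\sqrt{2D_n}\,\|u-\tilde x\|,\quad\forall u\in F.\tag{3.5}$$

*Step 2: boundedness.* Let $\Delta_n=2\alpha_nD_n+\kappa d_n^2/4\ge0$. Take $u=\tilde x$ in (3.4). We have

$$\langle x_n-Qx_n,x_n-\tilde x\rangle\ge(1-\gamma)a_n-\langle q,x_n-\tilde x\rangle.$$

Since $\alpha_n^2=o(\beta_n)$, it follows for large $n$ that

$$a_{n+1}+\Delta_n\le\big(1-(1-\gamma)\beta_n\big)a_n+2\beta_n\langle q,x_n-\tilde x\rangle+K\alpha_n^2.\tag{3.6}$$

In particular, $a_{n+1}\le(1-(1-\gamma)\beta_n/2)a_n+K\beta_n$, so $\{x_n\}$ is bounded. Summing (3.6) over an interval $J$ of large indices gives

$$\Delta(J)\le K(1+\beta(J)).\tag{3.7}$$

Boundedness and (2.3) also give

$$d_{n+1}\le\sqrt{1-\kappa}\,d_n+K\alpha_n,\qquad\|x_{n+1}-x_n\|\le K(\alpha_n+d_n).\tag{3.8}$$

Thus $d_n\to0$.

*Step 3: small dissipation forces slow motion.* We claim that, for every interval $I$ of large indices with $\beta(I),\Delta(I)\le\eta<1$,

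$$\max_{k,n\in I}\|x_k-x_n\|\le K\,\frac{1+\alpha(I)}{\log(1/\eta)}.\tag{3.9}$$

Put $\sigma_n=\alpha_n+d_n$. Then $\sigma_n\le K\sqrt\eta$ on $I$. By (3.8), $\sigma(I)\le\ell:=K(1+\alpha(I))$, and we may take $\ell\ge1$.

Let $z$ be the polygonal curve that passes from $x_n$ to $x_{n+1}$ in time $\sigma_n$, successively for $n\in I$. On the $n$th piece put $g=\alpha_ng_n/\sigma_n$. On $[\sigma(I),\ell]$, keep $z$ constant and put $g=h=0$. Then $\|z'\|,\|g\|\le K$.

Let $t$ lie in the interior of the $n$th piece, and let $k\in I$. Use (3.4) and (3.5) with $u=\bar x_k$, together with

$$2\langle x_{n+1}-x_n,x_n-u\rangle\le\|x_{n+1}-u\|^2-\|x_n-u\|^2.$$

Since $\{D_n\}$ is bounded, we obtain

$$\langle z'(t),x_n-\bar x_k\rangle+\langle g(t),\bar x_n-\bar x_k\rangle\le\frac{K\beta_n}{\sigma_n},\qquad\langle g(t),\bar x_n-\bar x_k\rangle\le\frac{K\alpha_n\sqrt{D_n}}{\sigma_n}.$$

Every point of the $k$th piece is within $K\sqrt\eta$ of both $x_k$ and $\bar x_k$. Hence (2.4) holds if, on the $n$th piece,

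$$h=K\Big(\sqrt\eta+\frac{\beta_n+\alpha_n\sqrt{D_n}}{\sigma_n}\Big).$$

By the Cauchy–Schwarz inequality,

$$\int_0^\ell h\le K\big(\ell\sqrt\eta+\eta+\sqrt{\alpha(I)\Delta(I)}\big)\le K\ell\sqrt\eta.$$

Lemma 2.4 with $\Lambda=\eta^{-1/2}$ proves (3.9).

*Step 4: use of thickness.* Let $E$ be a thick set associated with $R$. Fix $\varepsilon\in(0,1/4]$, and put

$$I_n=B(n,\varepsilon L_n),\qquad Y=\{n:\Delta(I_n)>\varepsilon^{-1/2}\beta(I_n)\}.$$

From the intervals $I_n$ with $n\in Y\cap J_m$, select a minimal subfamily with the same union. No index lies in more than two of its members. All of them lie in an interval $J$ with $\beta(J)\le4$. By (3.7),

$$\operatorname{dens}(Y)\le K\sqrt\varepsilon.\tag{3.10}$$

Let $n\notin Y\cup Z(\varepsilon,1/\varepsilon)$ be large. Then $\Delta(I_n)<\sqrt\varepsilon\,\alpha(E\cap I_n)$, so some $k\in E\cap I_n$ has $D_k\le\sqrt\varepsilon$.

Apply (3.9) with $\eta=\varepsilon^{-1/2}e^{-L_n}$. Since $\alpha(I_n)\le2\varepsilon L_n+1$ and $L_n\to\infty$, we get $\|x_n-x_k\|\le K\varepsilon$. By monotonicity of $A_k$ and (3.5),

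$$\begin{aligned}\langle u-Ru,\bar x_n-u\rangle&\le\langle u-Ru,\bar x_n-\bar x_k\rangle+\langle S_ku-Ru,\bar x_k-u\rangle+\langle g_k,\bar x_k-u\rangle\\&\le K'\big(\varepsilon^{1/4}+\|S_ku-Ru\|\big).\end{aligned}$$

Here $K'$ may depend on $u$ and $R$, but not on $\varepsilon$. Moreover, $k\to\infty$ with $n$, by Lemma 2.2.

Thus, for every sufficiently small $\varepsilon$, the set in the theorem is contained in $Y\cup Z(\varepsilon,1/\varepsilon)$ up to finitely many indices. By (3.10), its density is at most $K\sqrt\varepsilon$. Let $\varepsilon\to0$. □

**Theorem 3.3.** *Assume (3.2), and suppose that $\Omega=\bigcap_{R\in\mathcal R}\operatorname{Sol}(R)$ for some nonempty family $\mathcal R$ of thick limits of $\{S_n\}$. Then the sequence of Algorithm 3.1 converges strongly to the solution $\tilde x$ of (3.3).*

*Proof.* Keep the preceding notation, and let $M=\sup_n\|x_n-\tilde x\|$. For $\eta>0$, the set

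$$X=\{x\in F:\ \|x-\tilde x\|\le M,\ \langle q,x-\tilde x\rangle\ge\eta\}$$

is weakly compact. It is disjoint from $\Omega$ by (3.3). By (2.2), it is covered by the weakly open sets

$$\{x:\langle u-Ru,x-u\rangle>\zeta\},\qquad R\in\mathcal R,\ u\in F,\ \zeta>0.$$

Finitely many of these suffice, so $\{n:\bar x_n\in X\}$ is negligible by Theorem 3.2. Since $\eta$ is arbitrary, $d_n\to0$ and $\alpha_n^2/\beta_n\to0$, Lemma 2.3 applies to (3.6). Hence $a_n\to0$. □

**Theorem 3.4.** *Fix parameters satisfying (1.5) and a set $E\subset\mathbb N$. The following are equivalent.*

(a) *$E$ is thick.*

(b) *In every Hilbert space, Algorithm 3.1 converges strongly to $\tilde x$ whenever (3.2) holds and there is a nonexpansive $R$ with $\operatorname{Sol}(R)=\Omega$ and $S_n=R$ for all $n\in E$.*

*If $E$ is not thick, then (b) fails in a separable space with $U=P_F$, $Q$ constant, each $S_n$ a translation, and $\Omega=\{0\}$. In this example no starting point gives even weak convergence to $0$.*

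*Proof.* Theorem 3.3 shows that (a) implies (b). Suppose now that $Z=Z(\varepsilon,N)$ has positive density. Constants may depend on $\varepsilon$ and $N$.

*Step 1: disjoint intervals on which $E$ is sparse.* Let $n_1=\min Z$, and let $n_{j+1}$ be the least $n\in Z$ with $\tau_n\ge\tau_{n_j}+\varepsilon L_{n_j}/2$. The sets $B(n_j,\varepsilon L_{n_j}/2)$ cover $Z$.

Suppose that $B(n_i,\varepsilon L_{n_i})$ meets $B(n_j,\varepsilon L_{n_j})$, where $i<j$. Put $L=L_{n_i}$ and $D=\tau_{n_j}-\tau_{n_i}$. Lemma 2.2 gives $D<\varepsilon(2L+D)$, so $D<8\varepsilon L/3\le2L/3$. Hence $L_{n_l}\ge L/3$ for $i\le l\le j$, and $D\ge(j-i)\varepsilon L/6$. It follows that $j-i<16$.

By subadditivity of the density, some residue class of $j$ modulo 16 therefore supplies centres $\nu_1<\nu_2<\cdots$ in $Z$ with the following properties. Write

$$\ell_r=L_{\nu_r},\qquad I_r=B(\nu_r,\varepsilon\ell_r),\qquad M_r=B(\nu_r,\varepsilon\ell_r/2),\qquad M=\bigcup_rM_r.$$

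Then the $I_r$ are disjoint, and

$$\operatorname{dens}(M)>0,\qquad\alpha(E\cap I_r)\le N\beta(I_r)\le Ne^{-\ell_r}.\tag{3.11}$$

After discarding finitely many intervals, we may assume that $\ell_r\ge1$ and $0\notin I_r$. We may also assume that, in each of the two components of $I_r\setminus M_r$, the indices outside $E$ have total $\alpha$-weight at least $\varepsilon\ell_r/4$.

We shall need the limit

$$\sum_{r:\,I_r\cap J_m\ne\emptyset}e^{-2\ell_r}\longrightarrow0\qquad(m\to\infty).\tag{3.12}$$

To prove it, fix an integer $l\ge1$ and consider the terms with $l\le\ell_r<l+1$. By Lemma 2.2, the corresponding sets $\bar B(\nu_r,\ell_r)$ have $\beta$-weight at least $e^{-l-1}$ and lie in one interval of $\beta$-weight at most 8. Their overlap is bounded independently of $l$, because the numbers $\tau_{\nu_r}$ are $\varepsilon l$-separated. There are thus at most $Ke^l$ such terms, and they contribute at most $Ke^{-l}$. The least $l$ that occurs tends to infinity with $m$, which proves (3.12).

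*Step 2: the problem.* Apply Lemma 2.5 with $m_r=\lceil3\ell_r\rceil$, so that $2^{-m_r}\le e^{-2\ell_r}$. Take

$$C=H,\qquad T=2P_F-\mathrm{Id},\qquad U=P_F,\qquad Q\equiv f_0.$$

Then (1.6) holds and $U=(\mathrm{Id}+T)/2$.

On each component of $I_r\setminus M_r$, choose $\theta_n$ proportional to $\alpha_n$ for $n\notin E$, with sum $1/2$. Put $\theta_n=0$ at all other indices. Then $\theta_n\le2\alpha_n/(\varepsilon\ell_r)$ on $I_r$.

Given $n$, let $r$ be the least index with $n\le\max I_r$, and set

$$t_n=\sum_{k\in I_r,\ k\le n}\theta_k,\qquad z_{n+1}=w_r(t_n),\qquad z_0=f_1.$$

Then $z_n=w_r(t_n-\theta_n)$. The number $\langle z_{n+1},f_0\rangle$ is always nonnegative. It is at least $1/3$ for $n\in M$, and it vanishes for $n\notin\bigcup_rI_r$.

Let $\mu_0=\operatorname{dens}(M)/(24N)$. Choose a positive, decreasing, summable sequence $\{\mu_r\}_{r\ge1}$ with $\mu_r\le\alpha_n$ for all $n\le\max I_r$. Put

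$$p=-\sum_{j\ge0}\mu_jf_j\in F^\circ,\qquad Rx=x+p.$$

Lemma 2.5(2) gives $\operatorname{Sol}(R)=F\cap p^\perp=\{0\}$.

For $n\in I_r\setminus E$, let $P_n$ be given by Lemma 2.5(3) with $(t,\theta)=(t_n,\theta_n)$. For all other $n$, let $P_n=\alpha_np$. Define $S_nx=x+P_n/\alpha_n$. With $V_n=z_{n+1}-z_n$, we have in every case

$$P_n\in F^\circ,\qquad P_n-V_n\in F^\circ,\qquad\|P_n\|+\|V_n\|\le K\alpha_n.\tag{3.13}$$

Moreover, $S_n=R$ for $n\in E\cup\{0\}$. Hence (3.2) holds with $\Omega=\operatorname{Sol}(R)=\{0\}$.

The construction gives

$$-\langle P_n,z_{n+1}\rangle\le K\alpha_n^2+\begin{cases}K\theta_ne^{-2\ell_r},&n\in I_r\setminus E,\\ \mu_0\alpha_n,&n\in I_r\cap E,\\0,&\text{otherwise.}\end{cases}$$

The intervals $I_r$ that meet $J_m$ have total $\beta$-weight at most 4. By (3.11), (3.12) and $\alpha_n^2=o(\beta_n)$,

$$\limsup_{m\to\infty}\sum_{n\in J_m}-\langle P_n,z_{n+1}\rangle\le4N\mu_0=\tfrac16\operatorname{dens}(M).\tag{3.14}$$

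*Step 3: failure of convergence.* Suppose that $x_n\rightharpoonup0$. Then (3.6) and Lemma 2.3 give $x_n\to0$. Hence

$$b_n:=\|x_n\|^2-2\langle x_n,z_n\rangle\to0.$$

Inequality (3.4) with $u=z_{n+1}$ yields

$$b_{n+1}\le b_n-2\langle x_n,V_n\rangle+2\langle P_n,\bar x_n-z_{n+1}\rangle-2\beta_n\langle x_n-f_0,x_n-z_{n+1}\rangle-\tfrac\kappa4d_n^2+K\alpha_n^2.$$

By (3.13), $\langle P_n-V_n,\bar x_n\rangle\le0$ and $2d_n\|V_n\|\le\kappa d_n^2/4+K\alpha_n^2$. Since $x_n\to0$, it follows that

$$b_{n+1}\le b_n-2\langle P_n,z_{n+1}\rangle-2\beta_n\langle f_0,z_{n+1}\rangle+o(\beta_n).$$

Sum over $J_m$ and use (3.14). We obtain $\frac13\operatorname{dens}(M)\le\frac16\operatorname{dens}(M)$, which contradicts (3.11). □

*Remark 3.5.* Suppose that $W_n\to W$ pointwise and $\operatorname{Sol}(W)=\Omega\ne\emptyset$. Then Theorem 3.3 applies to $S_n=W_n$, because $\mathbb N$ is thick. For averaged $T$ satisfying (1.6), this proves the conclusion of [5, Theorem 3.3] for the iteration (1.4) itself, without the boundedness hypothesis or condition (iii) of that theorem.

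The equality $\operatorname{Sol}(W)=\Omega$ does not follow from the hypotheses of [5]. Take

$$C=[0,1]\times[-1,1],\qquad F=[0,1]\times\{1\},\qquad T=P_F,\qquad Q\equiv(0,1).$$

Let $T_1$ be the projection onto $\{(s,t):t\le s\}$, let $T_2(s,t)=(s,-t)$, and let $T_i=\mathrm{Id}$ for $i\ge3$. All these mappings preserve $C$ and fix the origin. With $\xi_i=1/2$,

$$W_1(s,1)=(s,1)+\tfrac{1-s}{4}(1,-1),\qquad W_n(s,t)=(s,t/2)\quad(n\ge2).$$

Thus $\Omega=\{(1,1)\}$, whereas $\operatorname{Sol}(W)=F$. For $n\ge2$, iteration (1.4) multiplies the first coordinate by $1-(1-\alpha_n)\beta_n$, so that coordinate tends to $0$. Yet every hypothesis of [5, Theorem 3.3] holds for $\alpha_n=(n+2)^{-3/10}$ and $\beta_n=(n+2)^{-1/2}$.

*Remark 3.6.* For general sequences $\{S_n\}$, condition (1.6) alone does not permit the choice $U=T$. On $\mathbb R$, take $Tx=-x$, $S_nx=-x+(-1)^n$, $Q=0$ and $x_0=0$. Here $\Omega=F=\{0\}$. With $U=T$, the numbers $s_n=(-1)^{n+1}x_n$ satisfy

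$$s_{n+1}=\big(1-(1-\alpha_n)\beta_n\big)s_n+\alpha_n,$$

so $s_n\to\infty$ by (1.5).

We next give an order of use that works for every family and for all parameters satisfying (1.5).

**Algorithm 3.7.** Let $R_1,R_2,\dots:C\to C$ be nonexpansive, and put $\lambda_i=(1+\|R_ix_0-x_0\|)^{-1}$. Define $i(n)$ by requiring that $\lfloor\tau_n\rfloor+1$ be an odd multiple of $2^{i(n)-1}$. Run Algorithm 3.1 with

$$U=\tfrac12(\mathrm{Id}+T),\qquad S_n=(1-\lambda_{i(n)})\mathrm{Id}+\lambda_{i(n)}R_{i(n)}.$$

**Corollary 3.8.** *Assume (1.5), (1.6) and $\Omega=\bigcap_i\operatorname{Sol}(R_i)\ne\emptyset$. Then Algorithm 3.7 converges strongly to the solution of (3.3). In particular, $R_i=W_i$ solves the problem posed in [5], with no condition on the weights $\xi_i\in[0,1]$ or on common fixed points of the $T_i$.*

*Proof.* We have $\operatorname{Sol}(S_n)=\operatorname{Sol}(R_{i(n)})$ and $\|S_nx_0-x_0\|\le1$. Every index $i$ occurs, so (3.2) holds.

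Let $E_i=\{n:i(n)=i\}$ and $I_n=B(n,\varepsilon L_n)$. Since $\alpha_n\to0$, Lemma 2.2(3) gives

$$\frac{\alpha(E_i\cap I_n)}{\alpha(I_n)}\to2^{-i},\qquad\frac{\beta(I_n)}{\alpha(I_n)}\to0.$$

Thus each $E_i$ is thick, and Theorem 3.3 applies. □

**Corollary 3.9.** *Let $\alpha_n=(n+2)^{-a}$ and $\beta_n=(n+2)^{-b}$, where $0<a<b\le1$ and $b<2a$. Then $E$ has property (b) of Theorem 3.4 if and only if, for every $c>0$, the set*

$$Y_c=\big\{n\ge2:\ \#\{k\in E:|k-n|\le cn^a\log n\}\le c^{-1}n^{2a-b}\log n\big\}$$

*has $o(m^b)$ elements in $[m,m+m^b]$ as $m\to\infty$.*

*Proof.* For fixed $\lambda>0$, the interval $B(n,\lambda\log n)$ extends $(1+o(1))\lambda n^a\log n$ steps on each side of $n$. On it, $\alpha_k\sim n^{-a}$ and $\beta_k\sim n^{-b}$. Its $\beta$-weight is therefore asymptotic to $2\lambda n^{a-b}\log n$, and so $L_n\sim(b-a)\log n$.

Consequently, up to finite sets, each $Z(\varepsilon,N)$ lies in some $Y_c$, and each $Y_c$ lies in some $Z(\varepsilon,N)$. Finally, $J_m$ has length comparable to $m^b$, and $\beta_k$ is comparable to $m^{-b}$ on it. Thus the stated count is equivalent to negligibility. □

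For these parameters, every infinite set whose gaps near $n$ are $o(n^{b-a})$ is thick. If $E$ and its complement alternate in runs whose lengths near $n$ are asymptotic to $c\,n^a(\log n)^\theta$, with $c>0$, then $E$ is thick exactly when $\theta<1$.
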